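# Per-sample capacity of the nondispersive nonlinear optical fiber channel with in-line field injection at weak noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the per-sample model of a nondispersive fiber of length $L$ with Kerr coefficient $\gamma$ and white Gaussian noise of power $Q$ per unit length, for $\gamma QL^2\le1$ and $\mathrm{SNR}\ge3$. Earlier work found that its capacity grows doubly logarithmically at intermediate power $P$ and as $\frac12\log\mathrm{SNR}$ at high power. We prove that both limits can be overcome by adding fixed, message-independent fields to the signal at $K$ points of the fiber. The additions are assumed noiseless, and the power limit applies to the total field along the whole link. For $K+1\ge\gamma LP$ the capacity is within an absolute constant of $\log(1+\mathrm{SNR})$. For every $K$ we determine the capacity up to a constant plus $5\log\log\mathrm{SNR}$. To this accuracy no area-preserving in-line elements, including ideal phase conjugators, perform better than injection. The constants are not evaluated.

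## I. Introduction

For a linear channel with additive white Gaussian noise, Shannon [1] obtained the capacity

$$C=\log(1+S),\qquad S=\mathrm{SNR}=P/N, \tag{1}$$

in nats per complex sample, where $P$ and $N$ are the signal and noise powers. In a fiber the Kerr effect converts amplitude noise into phase noise [2], so extra power is much less useful. The simplest model of this effect is the per-sample nondispersive channel [3]–[6],

$$\partial_z\psi-i\gamma|\psi|^2\psi=\eta(z),\qquad \psi(0)=X,\quad\psi(L)=Y. \tag{2}$$

Here $\gamma>0$, and $\eta$ is circular Gaussian noise with zero mean and $\langle\eta(z)\bar\eta(z')\rangle=Q\delta(z-z')$. We put $N=QL$ and $\varepsilon=\gamma QL^2$. The mutual information is $I=H[Y]-H[Y|X]$, where $H$ denotes differential entropy.

Terekhov, Reznichenko, Kharkov and Turitsyn [6] treated Eq. (2) by a path-integral method. They found that the nonlinearity adds $\frac12\log(1+\gamma^2L^2|X|^4/3)$ to the conditional entropy. Optimizing the input distribution, they obtained

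$$C=\log\frac1\varepsilon+\log\log(\gamma LP)+O(1),\qquad \varepsilon^{-1}\ll S\ll\varepsilon^{-2}. \tag{3}$$

This region exists only for small $\varepsilon$. Their numerical example has $\varepsilon=1.5\times10^{-4}$. For $S\to\infty$ one has [4], [5]

$$C=\tfrac12\log S+O(1). \tag{4}$$

Later papers gave corrections to Eq. (3) [7], bounds at finite power [8], and the structure of optimal inputs [9]. All of them keep the link fixed and vary the input. We ask how far Eqs. (3) and (4) can be improved by acting on the field inside the link.

At no more than $K$ points $z_j\in(0,L)$ we allow the replacement $\psi\to T_j(\psi)$. Each *element* $T_j$ is an area-preserving Borel bijection of the complex plane, independent of the message. Examples are an ideal phase conjugator, a squeezer, and a noiseless medium with negative Kerr coefficient. The simplest element is an *injection*, $T_j(\psi)=\psi+b_j$. Injections amount to giving $\eta$ the mean value $\sum_jb_j\delta(z-z_j)$, which in a linear channel would not change the mutual information.

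We count the injected light in the power budget by requiring

$$\langle|\psi(z)|^2\rangle\le P+Qz,\qquad0\le z\le L, \tag{5}$$

on both sides of every element. The average is over the input and the noise. For $K=0$ this is the usual condition $\langle|X|^2\rangle\le P$.

Let $C_K$ be the supremum of $I$ over inputs, positions and elements obeying Eq. (5). Let $C_K^{\rm inj}$ be the same supremum with injections only.

**Theorem.** *There is an absolute constant $c_*$ with the following property. Let $0<\varepsilon\le1$, $S\ge3$, $K\ge0$, and*

$$M=\min\Big\{S,\ \sqrt S+\frac{K+1}{\varepsilon}\Big\}.$$

*Then*

$$\log M-c_*\le C_K^{\rm inj}\le C_K\le\min\big\{\log(1+S),\ \log M+5\log\log S+c_*\big\}. \tag{6}$$

Since $\varepsilon S=\gamma LP$, the theorem gives

$$\log S-c_*\le C_K^{\rm inj}\le\log(1+S)\qquad\text{for }K+1\ge\gamma LP. \tag{7}$$

One injection per radian of nonlinear phase therefore reduces the unbounded Kerr penalty to a constant. For fixed $\varepsilon\le1$ and $K=\lfloor S^\kappa\rfloor$ with $\kappa\ge0$, we also obtain the exact pre-logarithmic factor:

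$$\lim_{S\to\infty}\frac{C_K^{\rm inj}}{\log S}=\lim_{S\to\infty}\frac{C_K}{\log S}=\min\{1,\max\{\tfrac12,\kappa\}\}. \tag{8}$$

The bound $\log(1+S)$ for entropy-preserving cascades is due to Kramer, Yousefi and Kschischang [10]. We rederive it because we need an intermediate estimate. Phase conjugation reverses the sign of the Kerr phase and is a long-known remedy [11], [12]. Regenerators [13] contract phase space and are outside our class. The new parts of Eq. (6) are the lower bound using injections alone and the dependence of the upper bound on $K$.

The closest ideas come from quantum control. Lloyd and Braunstein [14] showed that a Kerr term and linear optics generate all polynomial Hamiltonians through commutators. Yuan *et al.* [15] obtained universal control with a linear drive alone, suppressing the errors by increasing the drive power. Condition (5) rules out that route. We must cancel the nonlinear distortion for arbitrarily long, with a drive only a constant factor stronger than the signal. Our recursion borrows balanced commutators from the Solovay–Kitaev construction [16], [17], and shrinking complex domains from KAM theory.

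Section II constructs the injected fields. Section III adds the noise and proves the lower bound. Section IV proves the upper bounds, and Section V discusses the results. Three technical calculations are placed in the Appendix. Throughout, $c$ denotes absolute constants that may change from line to line.

## II. The injected fields and the noiseless propagation

### A. The kicked Kerr map

Divide the fiber into $n$ equal segments and measure the field in units of $\sqrt{n/(\gamma L)}$. Without noise, a fraction $s$ of a segment acts as $U_s(\psi)=\psi e^{is|\psi|^2}$. Write $U=U_1$.

Choose reference values $\xi_1,\dots,\xi_n$, and after segment $j<n$ inject

$$b_j=\xi_{j+1}-U(\xi_j). \tag{9}$$

The input $\xi_1+w$ then enters segment $j+1$ as $\xi_{j+1}+G_j(w)$, where

$$G_j=g_{\xi_j}\circ\dots\circ g_{\xi_1},\qquad g_\xi(w)=U(\xi+w)-U(\xi). \tag{10}$$

Without injections, the derivative of $G_j$ grows linearly in $j$ at every nonzero input. This shear causes the loss in Eq. (3). We shall keep the derivatives bounded on a disc whose size does not depend on $j$.

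Regard $w=(x,y)$ and $\xi$ as points of $\mathbb R^2$. The map $U_s$ is the rotation through the angle $s(x^2+y^2)$, so it extends to an entire map of $\mathbb C^2$. Hence $g_\xi(w)$ is entire in $(\xi,w)\in\mathbb C^2\times\mathbb C^2$. It fixes $w=0$ and has unit Jacobian in $w$. Let $|w|_\infty=\max(|x|,|y|)$ and $\mathbb D_\rho=\{w\in\mathbb C^2:|w|_\infty<\rho\}$.

**Proposition.** *There exist $\rho_*\in(0,1]$ and an infinite sequence $\xi_j\in\mathbb R^2$ with $|\xi_j|_\infty\le1$ such that $|G_j(w)|_\infty\le1$ for all $j$ and all $w\in\mathbb D_{\rho_*}$.*

This one sequence will serve for all powers and all fiber parameters.

### B. Construction of the sequence

For a holomorphic map $u:\mathbb D_\rho\to\mathbb C^2$, put

$$\|u\|_\rho=\rho^{-1}\sup_{\mathbb D_\rho}|u|_\infty .$$

Let $\mathcal V_d$ be the complex space of divergence-free polynomial vector fields whose terms have degrees $2,\dots,d+1$. With $\nabla^\perp f=(\partial_yf,-\partial_xf)$, a basis consists of the fields $\nabla^\perp(x^ay^b)$ of *weight* $a+b-2\in\{1,\dots,d\}$.

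For $0<\theta\le1$, the maximum principle on complex lines through the origin gives

$$\|u\|_{\theta\rho}\le\theta^{d+1}\|u\|_\rho\ \text{ if }u=O(|w|^{d+2}),\qquad \|v\|_\rho\le\theta^{-d}\|v\|_{\theta\rho}\ \text{ if }v\in\mathcal V_d. \tag{11}$$

In particular, $v\in\mathcal V_d$ is bounded by $4\rho\|v\|_\rho$ on $\mathbb D_{\rho(1+1/d)}$. If $\|v\|_\rho<1/(4d)$, its time-one flow $e^v$ is therefore defined on $\mathbb D_\rho$, and

$$\|e^v-\mathrm{id}\|_\rho\le4\|v\|_\rho. \tag{12}$$

A *word* is a finite sequence of letters $\xi_j\in\mathbb C^2$. It acts by the composition (10). We call it *$\rho$-confined* if all its letters satisfy $|\xi_j|_\infty\le1$ and each of its initial pieces maps $\mathbb D_\rho$ into $\overline{\mathbb D}_1$.

We denote the following statement by $\mathcal H(d,\rho)$.

> For some $0<\delta\le1/(4d)$ there is a family of words of a fixed positive length, indexed by $v\in\mathcal V_d$ with $\|v\|_\rho<\delta$. The letters are holomorphic in $v$ and real for real $v$. The words and their maps $F_v$ satisfy:
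>
> (a) every word is $\rho$-confined;
>
> (b) $F_v-e^v=O(|w|^{d+2})$;
>
> (c) $\|F_v-\mathrm{id}\|_\rho\le3\delta$.

Appendix A proves $\mathcal H(1,\rho)$ for some $\rho\in(0,1]$. Appendix B proves the implication

$$\mathcal H(d,\rho)\ \Longrightarrow\ \mathcal H(\lceil3d/2\rceil,\rho'),\qquad \rho\,(2d)^{-c/d}\le\rho'\le\rho, \tag{13}$$

where the new words are at least four times longer.

Iterate Eq. (13). The orders $d_i$ grow geometrically, so $\sum_i\log(2d_i)/d_i$ converges. The radii therefore decrease to a limit $\rho_*>0$. Taking $v=0$ at each stage gives real $\rho_*$-confined words of unbounded length.

The letters lie in a compact set, so a subsequence of these words converges letter by letter. The bound on each initial piece passes to the limit. This proves the Proposition.

## III. The mutual information with injected fields

Multiplying white circular noise by a non-anticipating phase does not change its law. Hence, in the presence of injections,

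$$\psi(z)e^{-i\varphi(z)}=X+\sqrt Q\,W(z)+\sum_{z_j\le z}b_je^{-i\varphi(z_j)},\qquad\varphi(z)=\gamma\int_0^z|\psi|^2dz'. \tag{14}$$

Here $W$ is a complex Wiener process, independent of $X$, with $\langle|W(z)|^2\rangle=z$.

### A. Noise in a link with bounded distortion

Put $t=z/L$, and measure the field in a unit $a$ for which $\nu=N/a^2\le1$. Let $\Phi_t(w)$ be the noiseless field at $t$ for the input $X_0+w$. This is an area-preserving diffeomorphism of the plane.

Suppose that the first and second derivatives of $\Phi_t$ are bounded by an absolute constant on the real disc $|w|\le2r$, for all $t$, where $r>0$ is also absolute. Take $w$ uniform on $|w|\le r$.

The process $V_t=\Phi_t^{-1}(\psi_t)$ starts at $w$ and is continuous at the injections. In Itô's formula the Kerr drift cancels against $\partial_t\Phi_t^{-1}$, leaving

$$dV_t=\sqrt\nu\,\nabla\Phi_t^{-1}(\psi_t)\,dB_t+\frac\nu4\,\Delta\Phi_t^{-1}(\psi_t)\,dt,$$

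where $B$ is the Wiener process driving Eq. (2).

Let $\tau$ be the first time at which $|V_t|=2r$. The Jacobian of $\Phi_t$ equals one, so $\nabla\Phi_t^{-1}(\psi_t)$ and $\Delta\Phi_t^{-1}(\psi_t)$ are bounded by absolute constants until $\tau$. The Burkholder–Davis–Gundy inequality [18] bounds the fourth moment of the supremum of a continuous martingale starting at zero by a constant times the second moment of its quadratic variation. Together with Markov's inequality it gives

$$\Big\langle\sup_{t\le\min(\tau,1)}|V_t-w|^4\Big\rangle\le c\nu^2,\qquad\Pr(\tau\le1)\le c\nu^2. \tag{15}$$

Let the receiver estimate $w$ by the point of the disc $|w|\le r$ nearest to $V_1=\Phi_1^{-1}(Y)$. By Eq. (15), the mean squared error is at most $c\nu$. The maximum-entropy property of the Gaussian distribution then yields

$$I\ge\log(\pi r^2)-\log(\pi e\,c\nu)\ge\log\frac1\nu-c. \tag{16}$$

### B. The power budget and the lower bound

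Use the sequence from the Proposition with $n\le K+1$ segments. Then $a^2=n/(\gamma L)$, $\nu=\varepsilon/n$ and $X_0=\xi_1$. Inside segment $j$,

$$\Phi_t(w)=U_s\big(\xi_j+G_{j-1}(w)\big),\qquad0\le s\le1,$$

with $G_0=\mathrm{id}$. These maps are bounded on $\mathbb D_{\rho_*}$ by an absolute constant. Cauchy's estimates give the required derivative bounds with $r=\rho_*/4$. Thus

$$I\ge\log(n/\varepsilon)-c. \tag{17}$$

It remains to check Eq. (5). Before $\tau$ we have $|\psi_t|^2\le8$. After $\tau$ the injections may raise the power. However, $|\psi_0|\le3$ and $|b_j|\le3$, so Eq. (14) always gives $|\psi_t|\le3n+\sqrt\nu\,|W_t|$, with $\langle|W_t|^2\rangle=t$. Therefore

$$\langle|\psi_t|^2\rangle\le8+18n^2\Pr(\tau\le1)+2\nu\le10+c\varepsilon^2\le c_1,$$

where $c_1$ is an absolute constant.

In physical units the power is at most $c_1n/(\gamma L)$. If $\gamma LP\ge c_1$, we choose $n=\min\{K+1,\lfloor\gamma LP/c_1\rfloor\}$. Then Eq. (5) holds, and Eq. (17) gives

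$$C_K^{\rm inj}\ge\log\min\{S,(K+1)/\varepsilon\}-c. \tag{18}$$

If $\gamma LP<c_1$, we use no injections and take $a^2=P$, $X_0=0$, $r=1$. The maps $\Phi_t(w)=we^{i\gamma LPt|w|^2}$ have bounded derivatives on $|w|\le2$. Now Eq. (16) gives $I\ge\log S-c$, so Eq. (18) holds again.

Finally, we recall the amplitude modulation behind Eq. (4). With no injections and $X$ uniform on $[0,\sqrt P]$, Eq. (14) gives $\langle(|Y|-X)^2\rangle\le N$. Hence $I\ge\frac12\log\frac{S}{2\pi e}$. The larger of this bound and Eq. (18) is at least $\log M-c$, which proves the lower bound in Eq. (6).

## IV. The upper bound on the mutual information

Fix any input and any $K$ area-preserving elements obeying Eq. (5). We shall find a piece of bare fiber in which the conditional entropy hardly grows. The square roots of the conditional probability density functions (PDFs) entering that piece must lie close to a space with few modes, and this limits the information.

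### A. The conditional PDF

For every input value, every $z>0$ and every Borel set $A$ of area $|A|$,

$$\Pr(\psi(z)\in A\,|\,X)\le1-e^{-|A|/(\pi Qz)}. \tag{19}$$

To prove this, let $\Gamma_t$ be the circular Gaussian PDF of variance $t$, and let $A^*$ be the centered disc of area $|A|$. Consider the property that $\int_Af\le\int_{A^*}\Gamma_t$ for all $A$. It holds for every translate of $\Gamma_t$, and area-preserving bijections preserve it.

Adding noise of variance $s$ replaces $t$ by $t+s$ in this property, because

$$\int_Af*\Gamma_s\le\int f^*\,(1_{A^*}*\Gamma_s)\le\int\Gamma_t\,(1_{A^*}*\Gamma_s)=\int_{A^*}\Gamma_{t+s}.$$

Here $f^*$ is the symmetric decreasing rearrangement of $f$. The first step is the Riesz rearrangement inequality [19]. The second holds because the superlevel sets of $1_{A^*}*\Gamma_s$ are centered discs.

The property therefore propagates through any split-step approximation of a bare segment. Such an approximation replaces $\varphi$ in Eq. (14) by a Riemann sum, so it converges in law. The inequality passes to the limit for open sets, and then extends to Borel sets by outer regularity. Treating the segments one after another proves Eq. (19).

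It follows that the conditional PDF $f$ exists and that $f\le f_0=1/(\pi Qz)$. Moreover, for $t>0$,

$$\int(f-t)_+=\sup_A\Big[\int_Af-t|A|\Big]\le\int(\Gamma_{Qz}-t)_+ .$$

Every PDF bounded by $f_0$ satisfies the identity

$$H[f]=-1-\log f_0+\int_0^{f_0}\Big[1-\int(f-t)_+\Big]\frac{dt}t .$$

Comparing $f$ with $\Gamma_{Qz}$, we obtain

$$f\le\frac1{\pi Qz},\qquad H[\psi(z)|X]\ge\log(\pi eQz). \tag{20}$$

Since $H[Y]\le\log[\pi e(P+N)]$, this proves $C_K\le\log(1+S)$. That settles Eq. (6) when $(K+1)/\varepsilon>S$. From now on we assume $(K+1)/\varepsilon\le S$.

### B. A segment with small entropy production

Let $\mathcal P$ take the input PDF of a bare segment of length $\ell$ to its output PDF. The drift in Eq. (2) is divergence-free, so Lebesgue measure is invariant and $\mathcal P$ is a contraction on $L^2(\mathbb R^2)$.

Let the input $\psi_1$ of the segment have PDF $f$, and let $\psi_2$ be its output. When the entropies are finite, the Jensen and Cauchy–Schwarz inequalities give

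$$
\begin{aligned}
H[\mathcal Pf]-H[f]&=-2\Big\langle\log\sqrt{\mathcal Pf(\psi_2)/f(\psi_1)}\Big\rangle\ge-2\log\int\sqrt{\mathcal Pf}\;\mathcal P\sqrt f\\
&\ge-\log\|\mathcal P\sqrt f\|_2^2\ge1-\|\mathcal P\sqrt f\|_2^2\ge0.
\end{aligned}\tag{21}
$$

This is a form of Miclo's inequality [20]. The elements do not change entropy, so $H[\psi(z)|X]$ is nondecreasing in $z$. By Eqs. (5) and (20), it is finite for $z>0$, and its increase over $[L/2,L]$ is at most

$$\Lambda=\log(2+2S).$$

Put $n=(K+1)\lceil\Lambda^2\rceil$ and cut $[L/2,L]$ into $2n$ intervals of length $\ell=L/(4n)$. At least $n$ of them have no element in their interior. On one of these the entropy grows by at most $\Lambda/n$.

Let $\psi_1$ be the field entering this interval. Let $f_X$ be its conditional PDF and $u_X=\sqrt{f_X}$. Put $\beta=\Lambda^2/n\le1$, and let $\Pi$ be the spectral projection of $\mathcal P^*\mathcal P$ onto $[e^{-\beta},1]$. Since $1-e^{-\beta}\ge\beta/2$, Eq. (21) gives

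$$\big\langle\|u_X-\Pi u_X\|_2^2\big\rangle\le\frac{2\Lambda}{n\beta}=\frac2\Lambda. \tag{22}$$

### C. Counting the modes

The operator $\mathcal P$ preserves each angular harmonic $m\in\mathbb Z$. Appendix C shows that the harmonics $m\ne0$ contribute finitely many orthonormal functions $\phi_1,\dots,\phi_J$ to the range of $\Pi$, where

$$J\le2R(1+\log R),\qquad R=\frac\beta{\gamma Q\ell^2}=\frac{16\Lambda^2n}\varepsilon\ge1. \tag{23}$$

We have $R\le32\Lambda^4(K+1)/\varepsilon\le32\Lambda^4S$, so $J\le c\Lambda^5(K+1)/\varepsilon$.

On radial functions $\mathcal P=e^{Q\ell\Delta/4}$, and the Hankel transform diagonalizes it, as in [6]. Thus $\Pi$ retains the radial wave numbers $k\le k_0$, where $k_0^2=2\beta/(Q\ell)=8\Lambda^2/N$. The Bessel function obeys $J_0(t)^2\le2/(\pi t)$ [21]. For any unit vector $u\in L^2$, the Cauchy–Schwarz inequality gives

$$|\Pi u(y)|^2\le\sum_{j=1}^J|\phi_j(y)|^2+\frac1{2\pi}\int_0^{k_0}J_0(k|y|)^2k\,dk\le\Theta(y),$$

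where

$$\Theta(y)=\sum_{j=1}^J|\phi_j(y)|^2+\frac{k_0}{\pi^2|y|}.$$

Wherever $f_X>4\Theta$, we have $f_X\le4|u_X-\Pi u_X|^2$. Equation (22) then implies

$$\Pr\big(f_X(\psi_1)>4\Theta(\psi_1)\big)\le8/\Lambda. \tag{24}$$

Put $P'=P+N$ and introduce the trial PDF

$$q(y)=\frac1Z\Big(4\Theta(y)+\frac1{\pi P'}\Big)e^{-|y|^2/P'}.$$

Its normalization constant satisfies

$$Z\le4J+4k_0\sqrt{P'/\pi}+1\le c\Lambda^5\Big(\sqrt S+\frac{K+1}\varepsilon\Big)\le2c\Lambda^5M.$$

By data processing and the nonnegativity of relative entropy (the duality bound [22]),

$$I\le\Big\langle\log\frac{f_X(\psi_1)}{q(\psi_1)}\Big\rangle\le\log Z+1+\Big\langle\log\frac{f_X(\psi_1)}{4\Theta(\psi_1)+1/(\pi P')}\Big\rangle .$$

The last logarithm is nonpositive outside the event in Eq. (24). On that event it is at most $\Lambda$, because Eq. (20) gives $f_X\le2/(\pi N)$. Hence $I\le\log Z+9$. Since $\Lambda\le c\log S$, the proof of the Theorem is complete.

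## V. Conclusion

For $\gamma QL^2\le1$, the laws (3) and (4) depend on the assumption that the noise has zero mean. A suitable deterministic mean, whose power is included in the budget, makes the Kerr distortion of some parts of the fiber cancel that of others. With $K+1\ge\gamma LP$ the per-sample capacity is then within a constant of Shannon's formula.

The upper bound shows how many elements any area-preserving scheme needs at fixed $\varepsilon$. Up to $\sqrt{\mathrm{SNR}}$ elements leave the pre-logarithmic factor at $1/2$, and $\mathrm{SNR}^{1-o(1)}$ elements are necessary to raise it to one.

These are scaling results for the per-sample model with ideal elements. The construction gives a large constant $c_*$, and we do not claim a gain at practical powers. The best constant remains open. So does the coefficient of $\log\log S$ in Eq. (6), although Eq. (3) indicates that it cannot be zero.

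## Appendix

### A. The initial statement $\mathcal H(1,\rho)$

Until the last paragraph of this subsection, the letters and $w$ are real points written as complex numbers.

Let $\mathcal G$ be the group of second-order Taylor polynomials (2-jets) of maps that fix the origin and have unit Jacobian. It has dimension seven: three for $SL_2(\mathbb R)$ and four for the real fields in $\mathcal V_1$. Write its elements as

$$\alpha w+\beta\bar w+pw^2+p'w\bar w+q\bar w^2 .$$

At the identity, the tangent space is given by $\operatorname{Re}d\alpha=0$ and $dp'=-2\,d\bar p$. Hence $(\operatorname{Im}\alpha,\beta,p,q)$ are local coordinates.

We have $U(\psi)=\psi+i\psi^2\bar\psi-\frac12\psi^3\bar\psi^2+\dots$. To leading order in $\xi$, the map $g_\xi$ therefore has

$$\alpha-1=2i|\xi|^2,\quad\beta=i\xi^2,\quad p=i\bar\xi,\quad p'=2i\xi,\quad q=-\xi^3/2.$$

In a composition $F_2\circ F_1$ these leading terms add, except that $q$ also receives $\beta_2\bar p_1+p_2'\beta_1$. For a word of four letters, the leading terms are thus $\operatorname{Im}\alpha=2s_0$, $\bar p=-is_1$, $\beta=is_2$ and $q=s_3$, where

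$$s_0=\sum|\xi_j|^2,\quad s_1=\sum\xi_j,\quad s_2=\sum\xi_j^2,\quad s_3=-\tfrac12\sum\xi_j^3+\sum_{j<k}(\xi_j\xi_k^2-2\xi_j^2\xi_k).$$

Consider the point $\xi^0=(0,2,i,0)$. There the forms $\sum\bar\xi_jd\xi_j$ and $ds_2$ span $d\xi_2$ and $d\xi_3$. Modulo these,

$$ds_1=d\xi_1+d\xi_4,\qquad ds_3=3\,d\xi_1-6\,d\xi_4 .$$

The four complex-linear forms are independent, and $ds_0=2\operatorname{Re}\sum\bar\xi_jd\xi_j$. Hence $(s_0,s_1,s_2,s_3)$ has real rank seven at $\xi^0$. By homogeneity, the exact map from four-letter words to $\mathcal G$ is a submersion at $t\xi^0$ for small $t>0$.

At that word, $\operatorname{Im}\alpha=10t^2+O(t^4)$ and $|\beta|=3t^2+O(t^4)$. Since $|\alpha|^2-|\beta|^2=1$, we get $(\operatorname{Re}\alpha)^2<1$. The linear part therefore has eigenvalues $e^{\pm i\chi}$ with small $\chi>0$. A submersion is open, so a slight change of the word makes $\chi/2\pi$ rational while keeping these properties.

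Because $0<3\chi<2\pi$, neither eigenvalue is a product of two eigenvalues. A quadratic change of variables therefore conjugates the 2-jet to its linear part. Some power of the word consequently has the identity as its 2-jet.

Varying the last four letters of this power is a submersion onto a neighborhood of the identity in $\mathcal G$. Take a real-analytic local right inverse and restrict it to the jets $\mathrm{id}+v$ with real $v\in\mathcal V_1$. Extend it holomorphically to a small complex ball $\|v\|_1<\delta_0$. On this ball the letters remain small, and $F_v=\mathrm{id}+v+O(|w|^3)$ uniformly. This gives (b). For $v\in\mathcal V_1$ we have $\|v\|_\rho=\rho\|v\|_1$, so we put $\delta=\rho\delta_0$. Then $\|F_v-\mathrm{id}\|_\rho\le\delta+O(\rho^2)$. For small $\rho$, conditions (a), (c) and $\delta\le1/4$ all hold.

### B. The inductive step

Assume $\mathcal H(d,\rho)$. Put

$$d'=\lceil3d/2\rceil,\qquad m=\lceil d'/2\rceil,\qquad\sigma=(2d)^{-p},\qquad\theta=\sigma^{12/(d+1)},$$

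where $p$ is a large absolute constant. We have $m\le3(d+1)/4$. Hence $m\le d$ and $\theta^{d+1-m}\le\sigma^3$.

The notation $A\lesssim B$ means $A\le(2d)^cB$ with an absolute exponent $c$ independent of $p$. Only finitely many such exponents occur, and $p$ is chosen after all of them.

Let $r_j=\theta\rho\,(1+1/d)^{-j}$ for $j=0,1,2$. In the estimates we take $r_0$ as the unit of length, so the gaps between the radii are at least $1/(4d)$. The dimension of $\mathcal V_{d'}$ is $\lesssim1$. On this space the three norms $\|\cdot\|_{r_j}$, the largest coefficient, and the $C^2$ norm on $\mathbb D_{r_0}$ are all comparable in the sense of $\lesssim$. This follows from Cauchy's estimates and $(1+1/d)^{d'+1}\le c$.

*Step 1: accurate flows of low weight.* Let $u\in\mathcal V_m$ with $\|u\|_{r_0}<\sigma^{1/2}$, and put $n=\lceil\theta^{-m}/\delta\rceil$. By Eq. (11), $\|u/n\|_\rho<\delta$. Properties (b) and (c), with Eqs. (11) and (12), give

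$$\|F_{u/n}-e^{u/n}\|_{r_0}\le7\delta\theta^{d+1}\le14\sigma^3/n. \tag{25}$$

Let $A_u$ be the word of $F_{u/n}$ repeated $n$ times.

Both $F_{u/n}$ and $e^{u/n}$ move points of $\mathbb D_{r_0}$ by at most $18\sigma^{1/2}/n$. Their first $n$ iterates therefore take $\mathbb D_{r_1}$ into $\mathbb D_{(r_0+r_1)/2}$. On that bidisc, Cauchy's estimate bounds the Lipschitz constant of $e^{u/n}$ by $1+1/n$. Summing the errors (25), we obtain

$$\|A_u-e^u\|_{r_1}\lesssim\sigma^3. \tag{26}$$

Every copy of $F_{u/n}$ starts inside $\mathbb D_\rho$, so $A_u$ is $r_1$-confined.

*Step 2: higher weights from commutators.* Write $[u,v]=(\nabla v)u-(\nabla u)v$. We claim that each basis field of $\mathcal V_{d'}$ of weight $k\ge2$ is a bracket of two real fields in $\mathcal V_m$ with norms $\lesssim1$.

The bracket of $\nabla^\perp f$ and $\nabla^\perp f'$ equals $\nabla^\perp\{f,f'\}$ up to sign, where $\{\cdot,\cdot\}$ is the Poisson bracket. For $a+b=k+2$,

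$$\{x^iy^j,\ x^{a+1-i}y^{b+1-j}\}=[\,i(b+1)-j(a+1)\,]\,x^ay^b .$$

Take $i+j=\lfloor k/2\rfloor+2$, so that the two weights are $\lfloor k/2\rfloor$ and $\lceil k/2\rceil\le m$. At least two consecutive values of $i$ make all exponents nonnegative. The corresponding integer coefficients differ by $a+b+2$, so one of them is nonzero. This proves the claim.

Denote the basis fields by $E_l$, and write $E_l=[u_l,u_l']$ for those of weight at least two. Let $v=\sum v_lE_l$ with $\|v\|_{r_2}<3\sigma^2$, and put $t_l=v_l/\sigma$. Define the word $B_v$ by concatenating one block for each $l$. For weight one the block is $A_{v_lE_l}$. For higher weights it is

$$A_{-t_lu_l'}\circ A_{-\sigma u_l}\circ A_{t_lu_l'}\circ A_{\sigma u_l}.$$

All fields in the subscripts have norm $\lesssim\sigma$, so Step 1 applies. There are $\lesssim1$ factors, each moving points by $\lesssim\sigma$. Orbits from $\mathbb D_{r_2}$ thus remain in $\mathbb D_{r_1}$ between factors, and $B_v$ is $r_2$-confined.

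By Eq. (26), replacing all factors by exact flows changes $B_v$ by $\lesssim\sigma^3$. By Taylor's formula, each block of exact flows equals $\mathrm{id}+v_lE_l$ up to an error $\lesssim\sigma^3$. Therefore

$$\|B_v-\mathrm{id}-v\|_{r_2}\lesssim\sigma^3. \tag{27}$$

*Step 3: exact matching of the Taylor coefficients.* For a holomorphic field $u$ with homogeneous parts $(u_k^x,u_k^y)$ of degree $k$, define

$$\mathcal Lu=\nabla^\perp\sum_{k=2}^{d'+1}\frac{y\,u_k^x-x\,u_k^y}{k+1}.$$

By Euler's identity, $\mathcal L$ is a projection onto $\mathcal V_{d'}$. It preserves degrees and reality, and $\|\mathcal Lu\|_{r_2}\lesssim\|u\|_{r_2}$.

Take $h\in\mathcal V_{d'}$ with $\|h\|_{r_2}<\sigma^2$, so that $\|e^h-\mathrm{id}-h\|_{r_2}\lesssim\sigma^4$. By Eq. (27), the holomorphic map

$$v\mapsto v-\mathcal L(B_v-e^h)$$

differs from the constant $h$ by $\lesssim\sigma^3$ on the ball $\|v\|_{r_2}<3\sigma^2$. It therefore maps the closed ball of radius $2\sigma^2$ into itself. By Cauchy's estimate in $v$, its Lipschitz constant on that ball is $\lesssim\sigma$.

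The map is thus a contraction. Its fixed point $v(h)$ is the uniform limit of the iterates starting from zero. Hence $v(h)$ is holomorphic in $h$ and real for real $h$.

Let $u=B_{v(h)}-e^h$, so that $\mathcal Lu=0$. Both maps have the form $\mathrm{id}+O(|w|^2)$. If $u\neq0$, let $u_k$, $k\ge2$, be its lowest nonzero homogeneous part. Then

$$\det\nabla B_{v(h)}=\det\nabla e^h+\operatorname{div}u_k+O(|w|^k).$$

Both determinants equal one, so $\operatorname{div}u_k=0$. If $k\le d'+1$, the part of $\mathcal Lu$ of degree $k$ would equal $u_k\ne0$, a contradiction. Hence $u=O(|w|^{d'+2})$.

The family $h\mapsto B_{v(h)}$ therefore satisfies (a) and (b) with $\rho'=r_2$ and $\delta'=\sigma^2\le1/(4d')$. Property (c) follows from Eq. (27) and $\|v(h)\|_{r_2}\le2\sigma^2$. The words contain at least one commutator block, so they are at least four times longer. Finally,

$$\rho'/\rho=(2d)^{-12p/(d+1)}(1+1/d)^{-2}\ge(2d)^{-(12p+3)/d}.$$

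This proves Eq. (13).

### C. The singular values of a bare segment

For a function $\phi$ in the angular harmonic $m$, Eq. (14) without injections gives

$$\mathcal P^*\phi(X)=\Big\langle\phi\big(X+\sqrt Q\,W(\ell)\big)\exp\Big(im\gamma\int_0^\ell|X+\sqrt Q\,W|^2dz\Big)\Big\rangle .$$

For $m=0$ this is the heat operator. For $m\ne0$ it is the propagator of a two-dimensional oscillator with complex frequency. Its kernel, which underlies the series for the conditional PDF in [3]–[5], is

$$\frac b\pi\,e^{-a(|X|^2+|Y|^2)+2bX\cdot Y},\qquad a=\frac{\zeta\coth\zeta}{Q\ell},\quad b=\frac\zeta{Q\ell\sinh\zeta},\quad\zeta^2=-im\gamma Q\ell^2 .$$

Here $X\cdot Y$ is the scalar product in $\mathbb R^2$. The expansion $\zeta\coth\zeta=1+\sum_{j\ge1}2\zeta^2/(\zeta^2+\pi^2j^2)$ shows that $\operatorname{Re}a>0$.

A Gaussian integration gives the kernel that represents $\mathcal P^*\mathcal P$ on this harmonic:

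$$\frac B\pi\,e^{-A|X|^2-\bar A|X'|^2+2BX\cdot X'},\qquad A=a-\frac{b^2}{2\operatorname{Re}a},\quad B=\frac{|b|^2}{2\operatorname{Re}a}.$$

The difference $a^2-b^2$ is purely imaginary. Therefore $\operatorname{Re}A/B=|a/b|^2=|\cosh\zeta|^2$. Define $\omega_m>0$ by

$$\cosh\omega_m=|\cosh\zeta|^2=\frac{\cosh t+\cos t}2\ge1+\frac{t^4}{24},\qquad t^2=2|m|\gamma Q\ell^2. \tag{28}$$

Conjugation by the radial phase factor $e^{i\operatorname{Im}A\,|X|^2}$ removes $\operatorname{Im}A$. What remains is the real Mehler kernel

$$\frac B\pi\,e^{-B\cosh\omega_m(|X|^2+|X'|^2)+2BX\cdot X'}.$$

On the harmonic $m$ its eigenfunctions are the Laguerre–Gauss modes, with simple eigenvalues

$$e^{-\omega_m(2k+|m|+1)},\qquad k=0,1,2,\dots \tag{29}$$

Suppose that such an eigenvalue is at least $e^{-\beta}$, where $\beta\le1$. Then $\omega_m\le1$, so $\cosh\omega_m\le1+\frac23\omega_m^2$. Equation (28) now gives $\omega_m\ge|m|\gamma Q\ell^2/2$. Since $2k+|m|+1\ge2(k+1)$, we conclude that

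$$|m|(k+1)\le\frac\beta{\gamma Q\ell^2}=R.$$

The number of such pairs with $m\ne0$ is at most $2\sum_{1\le m\le R}R/m\le2R(1+\log R)$. This is Eq. (23).
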